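\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bO}{\boldsymbol{\Omega}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
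\DeclareMathOperator{\diag}{diag}

\title{A short proof of asymptotic normality for moment estimators\\ of sub-Gaussian random vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bodnar, Otryakhin and Thorsen estimate the index and the dispersion matrix of a sub-Gaussian stable law from the empirical characteristic function, and show that their estimators are jointly asymptotically normal. We prove this theorem from one scalar expansion and one exact identity, without differentiating the estimators block by block. The argument covers singular dispersion matrices, corrects several entries of the printed covariance matrix, and gives in closed form the reduced covariance matrix that those authors left open.
\end{abstract}

\section{Introduction}

A random column vector $\bx\in\mathbb{R}^p$ is sub-Gaussian stable if its characteristic function has the form
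\begin{equation}\label{eq:cf}
\phi(\bt)=\mathbb{E}\,e^{\ii\bt^\top\bx}=e^{\ii\bt^\top\bmu}\rho(\bt),
\qquad \rho(\bt)=\exp\{-q(\bt)^{\alpha/2}\},
\qquad q(\bt)=\tfrac12\bt^\top\bS\bt .
\end{equation}
The parameters are an index $\alpha\in(0,2)$, a location $\bmu\in\mathbb{R}^p$ and a symmetric positive semi-definite matrix $\bS$. Such vectors model heavy-tailed data with elliptical contours, for example asset returns and radar clutter \cite{Nolan}.

Moment estimators built on the empirical characteristic function, and the study of their normal limits, go back to Press \cite{Press}. The univariate theory was developed further by Krutto \cite{Krutto}, and estimation in the model \eqref{eq:cf} was studied in \cite{Kring,Nolan,Omelchenko}. Bodnar, Otryakhin and Thorsen \cite{BOT} average Press's estimator of $\alpha$ over the coordinates and then recover $\bS$ by polarization. Their main result, \cite[Theorem 3.2]{BOT}, is the joint central limit theorem for these estimators, with an explicit covariance matrix. Its proof, the only one we know of, differentiates three kinds of estimators with respect to the characteristic function on four families of frequencies, and so assembles a Jacobian with sixteen nonzero blocks.

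We also linearize and then apply the classical central limit theorem. The saving comes from doing so on the scale $\log(-\log|\phi|)$. Once the errors on that scale are known, the errors of the estimators are given by exact formulas, and the formula for $q(\bt)$ is the same at every frequency. A single calculation therefore replaces all the blocks, and the diagonal and off-diagonal entries of $\bS$ need no separate treatment. The proof uses no result of \cite{BOT}. It includes the case where a sum or a difference of two coordinates of $\bx$ is constant. The hypothesis of the theorem allows this, but the calculation in \cite{BOT} then takes the logarithm of zero.

The ingredients are familiar. Linearity on the double logarithmic scale underlies \cite{Press} and the regression method of Koutrouvelis \cite{Koutrouvelis}. For $p=1$, Lember and Krutto \cite[proof of Lemma 3.1]{LK} use the exact formula for the error in $\alpha$. A first-order expansion of the logarithm of the empirical characteristic function is used for matrix estimation by Belomestny, Trabs and Tsybakov \cite[Section 2]{BTT}. Our contribution is to combine these into a short proof of the joint theorem.

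The covariance matrix printed in \cite{BOT} contains computational errors and is incorrect as it stands. We prove the theorem for the same estimators and under the same hypothesis, with the entries corrected. Remark \ref{rem:corrections} lists the changes and shows that the printed version fails.

\section{Estimators built from the empirical characteristic function}

Let $\bx_1,\dots,\bx_n$ be independent copies of $\bx$, and put
\[
\hat\phi_n(\bt)=\frac1n\sum_{j=1}^n e^{\ii\bt^\top\bx_j},\qquad \hat\rho(\bt)=|\hat\phi_n(\bt)| .
\]
Fix distinct $s_1,s_2>0$, write $\lambda=\log(s_1/s_2)$, and let $\be_1,\dots,\be_p$ be the standard basis. The estimators use the grid $T$ of $m=p^2+p$ frequencies
\[
s_1\be_k,\quad s_2\be_k\quad(1\le k\le p),\qquad
\be_i+\be_j,\quad \be_i-\be_j\quad(1\le j<i\le p).
\]
The four families are listed in this order, and pairs $(i,j)$ are ordered lexicographically. We identify a real function on $T$, such as $q$, with a column vector in $\mathbb{R}^m$. Our only hypothesis is Assumption 2 of \cite{BOT}.

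\begin{assum}\label{ass}
Every diagonal entry of $\bS$ is positive.
\end{assum}

Let $f(r)=\log(-\log r)$ for $0<r<1$. By \eqref{eq:cf},
\begin{equation}\label{eq:loglog}
2f(\rho(\bt))=\alpha\log q(\bt)\qquad\text{whenever } q(\bt)>0 .
\end{equation}
Under Assumption \ref{ass} this applies at $s_1\be_k$ and $s_2\be_k$, and gives
\begin{equation}\label{eq:alpha}
f(\rho(s_1\be_k))-f(\rho(s_2\be_k))=\lambda\alpha\qquad(1\le k\le p).
\end{equation}
The matrix $\bS$ is a linear function of $q$:
\begin{equation}\label{eq:polar}
\bS_{kk}=\frac{2}{s_1^2}\,q(s_1\be_k),\qquad
\bS_{ij}=\frac{q(\be_i+\be_j)-q(\be_i-\be_j)}{2}\quad(j<i).
\end{equation}
Collect these entries in vectors $\bS_d$ and $\bS_{nd}$. Let $\bP$ be the $\frac{p(p+1)}2\times m$ matrix of the coefficients in \eqref{eq:polar}, so that $\bP q$ is $\bS_d$ stacked on $\bS_{nd}$.

The estimators of \cite{BOT} come from putting $\hat\rho$ in place of $\rho$. Define
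\begin{equation}\label{eq:estimators}
\hat\alpha=\frac1{p\lambda}\sum_{k=1}^p\big[f(\hat\rho(s_1\be_k))-f(\hat\rho(s_2\be_k))\big],
\qquad
\hat q(\bt)=\big(-\log\hat\rho(\bt)\big)^{2/\hat\alpha}.
\end{equation}
The parameter vector and its estimator are
\[
\bth=\begin{pmatrix}\alpha\\ \bS_d\\ \bS_{nd}\end{pmatrix}=\begin{pmatrix}\alpha\\ \bP q\end{pmatrix},
\qquad
\hat\bth=\begin{pmatrix}\hat\alpha\\ \hat\bS_d\\ \hat\bS_{nd}\end{pmatrix}:=\begin{pmatrix}\hat\alpha\\ \bP\hat q\end{pmatrix}.
\]
In \cite{BOT}, $\hat\alpha$ is called $\hat\alpha^{mult}$. As in the theorem there, all diagonal entries are estimated at the frequency $s_1$. If an expression in \eqref{eq:estimators} is undefined, set $\hat\bth=0$. The proof shows that the probability of this tends to zero.

\section{The joint limiting distribution}

Let $\bxi_n\in\mathbb{R}^{2m}$ consist of the values of $\Re(\hat\phi_n-\phi)$ on $T$, followed by those of $\Im(\hat\phi_n-\phi)$. Its limit is classical; compare \cite{FM}.

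\begin{prop}\label{prop:clt}
We have $\sqrt n\,\bxi_n\xrightarrow{d}N_{2m}(0,\bO)$, where
$\bO=\begin{pmatrix}\bO_{Re}&\bO_{RI}\\ \bO_{RI}^\top&\bO_{Im}\end{pmatrix}$
and, for $\bt,\bu\in T$,
\begin{align*}
\bO_{Re}[\bt,\bu]&=\tfrac12\Re\{\phi(\bt-\bu)+\phi(\bt+\bu)\}-\Re\phi(\bt)\,\Re\phi(\bu),\\
\bO_{Im}[\bt,\bu]&=\tfrac12\Re\{\phi(\bt-\bu)-\phi(\bt+\bu)\}-\Im\phi(\bt)\,\Im\phi(\bu),\\
\bO_{RI}[\bt,\bu]&=\tfrac12\Im\{\phi(\bt+\bu)-\phi(\bt-\bu)\}-\Re\phi(\bt)\,\Im\phi(\bu).
\end{align*}
\end{prop}

Let $\ba\in\mathbb{R}^m$ hold the coefficients of $\hat\alpha$ in \eqref{eq:estimators}: it equals $1/(p\lambda)$ at each $s_1\be_k$, equals $-1/(p\lambda)$ at each $s_2\be_k$, and vanishes elsewhere. Put
\[
c(\bt)=\frac1{\rho(\bt)\log\rho(\bt)},\qquad h(\bt)=q(\bt)\log q(\bt),
\]
with $c(\bt)=h(\bt)=0$ when $q(\bt)=0$.

\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, $\hat\bth-\bth=\bG\bxi_n+O_P(n^{-1})$ and
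\[
\sqrt n\begin{pmatrix}\hat\alpha-\alpha\\ \hat\bS_d-\bS_d\\ \hat\bS_{nd}-\bS_{nd}\end{pmatrix}
\xrightarrow[n\to\infty]{d}N_{p(p+1)/2+1}\big(0,\bG\bO\bG^\top\big).
\]
Here $\bG=\bL\bC\bU$, with
\[
\bL=\begin{pmatrix}\ba^\top\\[2pt] \alpha^{-1}\bP\,\big(2\diag(q)-h\,\ba^\top\big)\end{pmatrix},
\qquad \bC=\diag(c),
\qquad \bU=\Big(\diag(\cos\bt^\top\bmu)_{\bt\in T}\ \ \diag(\sin\bt^\top\bmu)_{\bt\in T}\Big).
\]
\end{thm}

The limit law is allowed to be degenerate. Corollary 3.3 of \cite{BOT} expresses its covariance through a matrix $\tilde\bG$ with half as many columns, and leaves the form of the accompanying matrix $\tilde\bO$ open. The factorization of $\bG$ supplies it.

\begin{cor}\label{cor:reduced}
We have $\bG\bO\bG^\top=\tilde\bG\tilde\bO\tilde\bG^\top$, where $\tilde\bG=\bL\bC$ and
\[
\tilde\bO[\bt,\bu]=\tfrac12\{\rho(\bt+\bu)+\rho(\bt-\bu)\}-\rho(\bt)\rho(\bu),\qquad \bt,\bu\in T .
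\]
In particular, the limit law does not depend on $\bmu$.
\end{cor}

All three statements are proved in Section \ref{sec:proofs}. The next two remarks compare them with \cite{BOT} and are not needed for the proofs.

\begin{rem}[The blocks of $\bG$]\label{rem:blocks}
In the notation of \cite{BOT}, the product $\bL\bC$ reads
\[
\tilde\bG=\begin{pmatrix}
(\mathbf{A}^1_s)^\top&(\mathbf{A}^2_s)^\top&0&0\\
\mathbf{B}_1&\mathbf{B}_2&0&0\\
\mathbf{J}_1&\mathbf{J}_2&\diag(\mathbf{d}_+)&\diag(\mathbf{d}_-)
\end{pmatrix},
\]
where, for $r=1,2$,
\begin{align*}
\mathbf{A}^r_s[k]&=\frac{(-1)^{r-1}}{p\lambda}\,c(s_r\be_k),\\
\mathbf{B}_r[j,k]&=\frac{\bS_{jj}}{\alpha}\Big\{2c(s_1\be_j)\,\mathbf{1}_{\{r=1,\,k=j\}}-\log\big(\tfrac12s_1^2\bS_{jj}\big)\,\mathbf{A}^r_s[k]\Big\},\\
\mathbf{J}_r[(i,j),k]&=-\frac{h(\be_i+\be_j)-h(\be_i-\be_j)}{2\alpha}\,\mathbf{A}^r_s[k],\\
\mathbf{d}_\pm[(i,j)]&=\mp\frac{q(\be_i\pm\be_j)^{1-\alpha/2}}{\alpha\,\rho(\be_i\pm\be_j)} .
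\end{align*}
The two halves of $\bG=\tilde\bG\bU$ are obtained by multiplying column $\bt$ of $\tilde\bG$ by $\Re\phi(\bt)/|\phi(\bt)|$ and by $\Im\phi(\bt)/|\phi(\bt)|$. This gives the sixteen blocks of \cite[(3.4)]{BOT}.
\end{rem}

\begin{rem}[Corrections]\label{rem:corrections}
Apart from notational misprints, our formulas differ from those of \cite{BOT} in the following places. Equation numbers refer to that paper.
\begin{enumerate}
\item The product $\bG^\top\bO\bG$ in (3.3) has mismatched dimensions. It should be $\bG\bO\bG^\top$, as in the proof given there. The same applies to (3.15).
\item In (3.5)--(3.10), $\log|s_1/s_2|$ should be $p\log|s_1/s_2|$, because $\hat\alpha$ is an average of $p$ terms.
\item The entry $\mathbf{b}_1$ in (3.6) lacks a factor $1/\alpha$, and $\mathbf{D}_1$ in (3.10) has the wrong sign.
\item The blocks $\bO_{Im}$ and $\bO_{RI}$ should be as in Proposition \ref{prop:clt}. For instance, the printed $\bO_{Im}$ has negative diagonal entries when $\bmu=0$.
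\item In (3.15), $\tilde\bO$ should be the covariance matrix of the variables $\cos\bt^\top(\bx-\bmu)$, not of $e^{\ii\bt^\top\bx}$.
\end{enumerate}
The printed statement is false even after the first change. Take $p\ge2$, $\bmu=0$ and $\bS$ nonsingular. Then only $\bO_{Re}$ contributes, and the printed asymptotic variance of $\hat\alpha$ is $p^2$ times the one in Theorem \ref{thm:main}. The latter is the variance of $\sum_{r,k}\mathbf{A}^r_s[k]\cos(s_r\be_k^\top\bx)$. It is positive, because this is a nonconstant real-analytic function of $\bx$, and $\bx$ has a density since $\phi$ is integrable.
\end{rem}

\section{Numerical check}

The corrected variance of $\hat\alpha$ can be compared with the simulations in \cite[Table 2]{BOT}, for $p=3$, $\bS=0.1\,\mathbf{I}$ and $n=10^4$. The frequencies used there are not reported, so the comparison is only illustrative. We take $s_1=2$ and $s_2=5$. This guess fits the estimator based on one coordinate, for which the printed and corrected formulas agree. With the same frequencies, Table \ref{tab} shows that the simulated errors of the average $\hat\alpha$ match the corrected formula.

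\begin{table}[ht]
\centering
\begin{tabular}{|c|cc|ccc|}
\hline
&\multicolumn{2}{c|}{one coordinate}&\multicolumn{3}{c|}{average of three coordinates}\\
$\alpha$&simulated&Theorem \ref{thm:main}&simulated&Theorem \ref{thm:main}&printed formula\\
\hline
0.5&2.27&2.28&1.41&1.42&4.25\\
1.0&2.20&2.20&1.42&1.42&4.25\\
1.5&2.01&1.98&1.30&1.29&3.88\\
\hline
\end{tabular}
\caption{Root mean square errors from \cite{BOT}, multiplied by $\sqrt n$, and asymptotic standard deviations at $\bmu=0$.}
\label{tab}
\end{table}

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{prop:clt}]
Let $\mathbf{w}$ list $\cos\bt^\top\bx$ and then $\sin\bt^\top\bx$, for $\bt\in T$. The vector $\bxi_n$ is the centred average of $n$ independent copies of this bounded vector, so the central limit theorem applies with $\bO=\operatorname{Cov}(\mathbf{w})$. The entries follow by taking expectations in
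\begin{gather*}
2\cos y\cos y'=\cos(y-y')+\cos(y+y'),\qquad
2\sin y\sin y'=\cos(y-y')-\cos(y+y'),\\
2\cos y\sin y'=\sin(y+y')-\sin(y-y'),
\end{gather*}
with $y=\bt^\top\bx$ and $y'=\bu^\top\bx$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{The scalar expansion.}
Fix $\bt\in T$ with $q(\bt)>0$, so that $0<\rho(\bt)<1$. Put $z=e^{-\ii\bt^\top\bmu}\{\hat\phi_n(\bt)-\phi(\bt)\}$. Then $\Re z=(\bU\bxi_n)(\bt)$, and $z=O_P(n^{-1/2})$ by Proposition \ref{prop:clt}. Hence
\[
\hat\rho(\bt)=|\rho(\bt)+z|=\rho(\bt)+\Re z+O_P(n^{-1}).
\]
In particular $\hat\rho(\bt)\in(0,1)$ with probability tending to one, and we may define
\[
\varepsilon(\bt)=f(\hat\rho(\bt))-f(\rho(\bt)).
\]
Set $\varepsilon(\bt)=0$ where $q(\bt)=0$. The function $f$ is smooth on $(0,1)$, with $f'(r)=1/(r\log r)$, so Taylor's formula gives
\begin{equation}\label{eq:eps}
\varepsilon=\bC\bU\bxi_n+O_P(n^{-1})=O_P(n^{-1/2}).
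\end{equation}

\emph{The exact identity.}
By \eqref{eq:alpha} and \eqref{eq:estimators}, $\hat\alpha-\alpha=\ba^\top\varepsilon$. Thus, with probability tending to one, $\hat\alpha>0$ and all of \eqref{eq:estimators} is defined on $T$. We work on this event. At a frequency with $q>0$, \eqref{eq:estimators} and \eqref{eq:loglog} give $\hat\alpha\log\hat q=2f(\hat\rho)=\alpha\log q+2\varepsilon$, that is,
\[
\hat q=q\,\exp\Big\{\frac{2\varepsilon-(\hat\alpha-\alpha)\log q}{\hat\alpha}\Big\}.
\]
The numerator is $O_P(n^{-1/2})$, and $1/\hat\alpha=1/\alpha+O_P(n^{-1/2})$. Since $e^y=1+y+O(y^2)$ as $y\to0$,
\begin{equation}\label{eq:q}
\hat q(\bt)-q(\bt)=\alpha^{-1}\big\{2q(\bt)\varepsilon(\bt)-h(\bt)\,\ba^\top\varepsilon\big\}+O_P(n^{-1}).
\end{equation}
If $q(\bt)=0$, then $\phi(s\bt)=e^{\ii s\bt^\top\bmu}$ for all real $s$, so $\bt^\top\bx$ is almost surely constant. Then $\hat\rho(\bt)=1$ and $\hat q(\bt)=0$, and \eqref{eq:q} holds with every term equal to zero.

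\emph{Conclusion.}
Multiply the vector equation \eqref{eq:q} by $\bP$ and place $\hat\alpha-\alpha=\ba^\top\varepsilon$ above it. Together with \eqref{eq:eps}, this gives
\[
\hat\bth-\bth=\bL\varepsilon+O_P(n^{-1})=\bL\bC\bU\bxi_n+O_P(n^{-1}).
\]
Proposition \ref{prop:clt} and Slutsky's lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:reduced}]
The matrix $\bU\bO\bU^\top$ is the covariance matrix of $\bU\mathbf{w}=(\cos\bt^\top(\bx-\bmu))_{\bt\in T}$. The vector $\bx-\bmu$ has characteristic function $\rho$, so the formula for $\bO_{Re}$, applied to $\bx-\bmu$, gives $\bU\bO\bU^\top=\tilde\bO$. Now use $\bG=\tilde\bG\bU$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{Nolan}
J.~P. Nolan.
Multivariate elliptically contoured stable distributions: theory and estimation.
\emph{Computational Statistics}, 28:2067--2089, 2013.

\bibitem{Press}
S.~J. Press.
Estimation in univariate and multivariate stable distributions.
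\emph{Journal of the American Statistical Association}, 67:842--846, 1972.

\bibitem{Krutto}
A.~Krutto.
Empirical cumulant function based parameter estimation in stable laws.
\emph{Acta et Commentationes Universitatis Tartuensis de Mathematica}, 22:311--338, 2018.

\bibitem{Kring}
S.~Kring, S.~T. Rachev, M.~H\"ochst\"otter and F.~J. Fabozzi.
Estimation of $\alpha$-stable sub-Gaussian distributions for asset returns.
In \emph{Risk Assessment: Decisions in Banking and Finance}. Physica-Verlag, 2009.

\bibitem{Omelchenko}
V.~Omelchenko.
Parameter estimation of sub-Gaussian stable distributions.
\emph{Kybernetika}, 50:929--949, 2014.

\bibitem{BOT}
T.~Bodnar, D.~Otryakhin and E.~Thorsen.
Estimation of sub-Gaussian random vectors using the method of moments.
arXiv:2207.13169, 2022.

\bibitem{Koutrouvelis}
I.~A. Koutrouvelis.
Regression-type estimation of the parameters of stable laws.
\emph{Journal of the American Statistical Association}, 75:918--928, 1980.

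\bibitem{LK}
J.~Lember and A.~Krutto.
Estimating the logarithm of characteristic function and stability parameter for symmetric stable laws.
arXiv:2008.04423, 2020.

\bibitem{BTT}
D.~Belomestny, M.~Trabs and A.~B. Tsybakov.
Sparse covariance matrix estimation in high-dimensional deconvolution.
\emph{Bernoulli}, 25:1901--1938, 2019. arXiv:1710.10870.

\bibitem{FM}
A.~Feuerverger and R.~A. Mureika.
The empirical characteristic function and its applications.
\emph{The Annals of Statistics}, 5:88--97, 1977.

\end{thebibliography}

\end{document}
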